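# The Memory–Backlog Trade-off in Rate Adaptation for a Single-Server Queue

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much memory a transmitter needs in order to keep its queue short on an unknown channel. In each slot it picks a rate in $[0,1]$, and the transmission succeeds when that rate does not exceed a hidden i.i.d. capacity. The transmitter can read the slot index and its current backlog, and everything else it remembers must fit in $M$ states. Let $\varepsilon$ be the slack between the arrival rate and the best throughput. We determine the minimax time-average expected backlog, up to absolute constants, for every $M$. Uniformly over the horizon it is $\Theta\big(\varepsilon^{-2}(1+\log(1/\varepsilon)/M)\big)$. In the long run it is $\Theta\big(\varepsilon^{-1}+M^{-1}\varepsilon^{-2}\log(1+1/(M\varepsilon))\big)$. The policies attaining these bounds do not know $\varepsilon$, and the converses hold for policies that do. Thus about $\log_2\log(1/\varepsilon)$ bits are necessary and sufficient for the best uniform order, while the best long-run order takes about $\log_2(1/\varepsilon)$ bits. The case $M=1$ already proves a conjecture of Wijewardena, Asgari and Neely. Without the slot index, no finite memory stabilizes every feasible load.

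## I. Introduction

Classical queue control stores no statistics. MaxWeight and its relatives act on the current backlog and the observed channel state [2], [3]. When the channel is seen only through acknowledgments (ACK/NACK), the standard approach is to run a bandit algorithm, which keeps an estimate for each action.

Wijewardena, Asgari and Neely [1] took this approach for a transmitter with a continuum of rates. With slack $\varepsilon$, their time-average expected backlog is $\mathcal O(\log(1/\varepsilon)/\varepsilon^2)$ when $\varepsilon$ is known and $\mathcal O(\log^{3.5}(1/\varepsilon)/\varepsilon^3)$ when it is not. They proved an $\Omega(1/\varepsilon^2)$ converse and conjectured that it can be met, up to logarithms, without knowing $\varepsilon$. Both of their algorithms keep counters on a grid that must have order $1/\varepsilon$ points or more.

We ask how much of this storage is needed. Even naming a stabilizing rate takes about $\log_2(1/\varepsilon)$ bits, which suggests that a fixed memory must fail near capacity. However, the backlog also depends on the channel. A policy can use the height of the queue to hold the digits of the rate that do not fit in memory. It pays for this with a longer queue, and we determine the price.

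**Contributions:**

1. For every $M$ we give an $M$-state policy whose expected backlog is $\mathcal O(\varepsilon^{-2}(1+\log(1/\varepsilon)/M))$ in every slot. It does not know $\varepsilon$. With $M=1$ it proves the conjecture of [1], and with unrestricted memory it removes the logarithm.
2. We prove that every $M$-state policy has long-run backlog $\Omega\big(\varepsilon^{-1}+M^{-1}\varepsilon^{-2}\log(1+1/(M\varepsilon))\big)$ in some environment, even one with a constant channel. The main tool bounds the time for which an arbitrarily moving set can hold a random walk.
3. We give a second $M$-state policy, also without knowledge of $\varepsilon$, that attains this long-run bound.
4. We show that a policy that ignores the slot index needs $\Omega(1/\varepsilon)$ states merely to be stable.

### A. Related Work

Queueing bandits with finitely many servers were introduced in [4]. Later work studies cumulative queue regret [5], the transient cost of learning [6], and simultaneous stochastic and adversarial guarantees [7]. Our feedback model is that of posted pricing [8]. For satisficing regret with a known target, which does not involve a queue, Feng, Ma and Zhu [9] obtain nearly optimal bounds for Lipschitz bandits. These works do not restrict memory. Table I compares our results with [1].

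**Table I.** Worst-case time-average expected backlog. For $M\ge2$, our two columns are attained by different policies.

| Work | States | All horizons | Long run |
|---|---|---|---|
| [1], unknown $\varepsilon$ | unbounded | $\mathcal O(\log^{3.5}(1/\varepsilon)/\varepsilon^3)$ | $\mathcal O(1/\varepsilon)$ |
| [1], known $\varepsilon$ | unbounded | $\mathcal O(\log(1/\varepsilon)/\varepsilon^2)$ | $\mathcal O(1/\varepsilon)$ |
| [1], converse | any | $\Omega(1/\varepsilon^2)$ | – |
| This paper | $1$ | $\Theta(\log(1/\varepsilon)/\varepsilon^2)$ | $\Theta(\log(1/\varepsilon)/\varepsilon^2)$ |
| This paper | $\lceil\log(1/\varepsilon)\rceil$ | $\Theta(1/\varepsilon^2)$ | $\Theta(1/\varepsilon^2)$ |
| This paper | $\lceil1/\varepsilon\rceil$ | $\Theta(1/\varepsilon^2)$ | $\Theta(1/\varepsilon)$ |

Finite-memory bandits go back to Robbins [10]. Cover [11], [12] showed that a clock lets a few states learn perfectly in the limit, and Cover and Hellman [13] solved the time-invariant two-armed problem. In queueing, Gamarnik, Tsitsiklis and Zubeldia [14] study the memory and messages needed for stable dispatching to unknown servers. Xu and Zhong [15] study how memory affects the capacity region when the backlog is observed through a noisy channel. Here the backlog is observed exactly, and we study its size.

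Several of our devices have precedents. The moving bands of Section III resemble travelling-potential ratchets [16]. Lemma 3 is an exponential drift bound in the style of Hajek [17]. Lemma 5 follows the change-of-measure method behind lower bounds for quickest change detection [18], [19]. The run tests of Section V adapt Cover's idea.

### B. Notation

We write $[n:m]=\{n,\dots,m\}$ and $[x]_+=\max\{x,0\}$. The Lebesgue measure of a set $\mathcal G$ is $|\mathcal G|$. Logarithms are natural unless a base is shown. Constants hidden by $\mathcal O,\Omega,\Theta$ depend on neither $M$ nor $\varepsilon$, and we do not optimize them.

## II. System Model

We use the model of [1]. In slot $t\ge1$ the transmitter picks $V(t)\in[0,1]$ before seeing the arrivals $A(t)$. The capacity $C(t)$ is hidden, the service is $S(t)=V(t)\mathbf 1\{V(t)\le C(t)\}$, and
$$Q(1)=0,\qquad Q(t+1)=[Q(t)+A(t)-S(t)]_+ .$$
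An *environment with slack $\varepsilon>0$* satisfies the following.

**A1.** $\{A(t)\}$ and $\{C(t)\}$ are independent i.i.d. sequences in $[0,1]$, and $\lambda=\mathbb E\{A(t)\}$.

**A2.** The throughput $g(r)=r\,\mathbb P\{C(1)\ge r\}$ has a maximizer $r^*\in[0,1]$, and $g(r^*)\ge\lambda+\varepsilon$.

In particular, $\varepsilon\le r^*\le1$. Let $\mathcal F_t$ be the history up to and including the choice of $V(t)$. Call a rate $r$ *good* if $g(r)\ge\lambda+\varepsilon/2$.

**Lemma 1** ([1, Lemma 2]). *If $0\le r_2\le r_1\le1$, then $g(r_1)-g(r_2)\le r_1-r_2$. Hence every rate in $[r^*-\varepsilon/2,r^*]$ is good.*

### A. Policies with Finite Memory

An *$M$-state policy* has a memory $X(t)\in[0:M-1]$ with $X(1)=0$. It is specified by Borel maps
$$V(t)=\phi_t\big(Q(t),X(t),\omega(t)\big),$$
$$X(t+1)=\chi_t\big(Q(t),X(t),\omega(t),A(t),\mathbf 1\{V(t)\le C(t)\}\big).$$
Here the $\omega(t)$ are i.i.d. uniform variables, independent of the environment. The arguments of $\chi_t$ determine $Q(t+1)$. As in [11], [12], the slot index is not charged to the memory, since it carries no information about the environment. The policy is *time-invariant* if its maps do not depend on $t$.

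### B. The Trade-off

Let $\bar Q(H)=\frac1H\sum_{t=1}^H\mathbb E\{Q(t)\}$. The two criteria considered in [1] lead to the minimax values
$$G_{\rm all}(M,\varepsilon)=\inf\sup\ \sup_{H\ge1}\bar Q(H),\qquad G_{\rm lim}(M,\varepsilon)=\inf\sup\ \limsup_{H\to\infty}\bar Q(H).$$
The infimum is over $M$-state policies, which may depend on $\varepsilon$. The first supremum is over environments with slack $\varepsilon$.

**Theorem 1.** *For all $M\ge1$ and $0<\varepsilon\le1/144$,*
$$G_{\rm all}(M,\varepsilon)=\Theta\left(\frac1{\varepsilon^2}+\frac{\log(1/\varepsilon)}{M\varepsilon^2}\right),$$
$$G_{\rm lim}(M,\varepsilon)=\Theta\left(\frac1\varepsilon+\frac1{M\varepsilon^2}\log\Big(1+\frac1{M\varepsilon}\Big)\right).$$
*Each upper bound is attained by a policy that depends only on $M$.*

For $M\le\log(1/\varepsilon)$ the two values have the same order. With so little memory, the cost of learning is permanent.

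**Organization.** Section III proves the upper bound on $G_{\rm all}$, Section IV proves both lower bounds, and Section V proves the upper bound on $G_{\rm lim}$.

## III. Uniform Bound over the Horizon

The idea is to lay out all rates across a band of backlog levels. The levels that carry good rates form a barrier that the queue rarely crosses. Lowering the band slowly then pushes the queue down, although the policy never knows where the barrier is. Since $\varepsilon$ is unknown, we use bands of all sizes.

For $j\ge6$, let $L_j=2^j$ and $T_j=4^j$. A *descent* of band $j$ starts at each slot $s\in\{1,1+T_j,1+2T_j,\dots\}$ and lasts $T_j$ slots. In slot $t=s+u$ of the descent, band $j$ is the interval
$$[b_j(t),\,b_j(t)+L_j),\qquad b_j(t)=10L_j-6u/L_j .$$
The bands are disjoint. Indeed, if band $j-1$ has completed a fraction $v$ of its descent, then band $j$ has completed at most $(3+v)/4$. Hence $b_j(t)\ge L_{j-1}(11-3v)\ge b_{j-1}(t)+L_{j-1}$.

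For $M\ge2$, define
$$m_j=\min\{M,j\},\qquad d_j=\Big\lceil\sqrt{L_jm_j/j}\Big\rceil,\qquad h_j=\frac{L_j}{2d_j}.$$
We cut band $j$ into $2d_j$ cells of height $h_j$. Since $L_j\ge\max\{j^2,64\}$,
$$d_j\ge m_j,\qquad h_j\ge\tfrac14\sqrt{L_j\,j/m_j}\ge2. \tag{1}$$

**Algorithm 1** (parameter $M\in\mathbb N\cup\{\infty\}$). If $Q(t)$ lies in no band, set $V(t)=0$ and $X(t+1)=0$. If it lies in band $j$, do the following.

- If $M=1$, set $V(t)=(Q(t)-b_j(t))/L_j$.
- If $M\ge2$:
  1. Compute the cell $c(t)=\lfloor(Q(t)-b_j(t))/h_j\rfloor$ and the *pointer* $k(t)=c(t)+X(t)$.
  2. If $X(t)=m_j-1$, set $V(t)=0$. Otherwise set $V(t)=[k(t)-d_j]_+/d_j$.
  3. If slot $t+1$ belongs to the same descent and $Q(t+1)$ is still in band $j$, set $X(t+1)=[k(t)-c(t+1)]_+$. Otherwise set $X(t+1)=0$.

The pointer is the highest cell visited since the queue last entered the band in the current descent. The cell index falls by at most one per slot, and it cannot fall when $V(t)=0$. Therefore $X(t)\le m_j-1$, and $M$ states suffice. The memory lets the barriers of different rates overlap: consecutive rates are one cell apart, but each barrier is $m_j-1$ cells deep.

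### A. Performance Bounds of the Algorithm

**Theorem 2.** *In every environment with slack $\varepsilon$, Algorithm 1 satisfies*
$$\sup_{t\ge1}\mathbb E\{Q(t)\}=\mathcal O\left(\frac1{\varepsilon^2}+\frac{\log(1/\varepsilon)}{M\varepsilon^2}\right).$$
*For $M=1$, the left side is at most $8480\log(32/\varepsilon)/\varepsilon^2$.*

### B. Proof of Theorem 2

For a descent of band $j$ starting at slot $s$, define the relative height
$$Y(u)=Q(s+u)-10L_j+6u/L_j,\qquad u\in[0:T_j].$$
The descent *fails* if $Y(0)<0$ and $\max_uY(u)\ge L_j$. Let $p_j$ be the supremum of the failure probability over all descents of band $j$. Let $\bar p_j$ be its limit superior as $s\to\infty$.

**Lemma 2.** *For any policy and any $J\ge6$,*
$$\sup_t\mathbb E\{Q(t)\}\le11L_J+88\sum_{j\ge J}L_jp_j .$$
*If $\sum_jL_jp_j<\infty$, the same bound holds with $\limsup_t$ on the left and $\bar p_j$ on the right.*

*Proof.* Fix $t$ and $j$, and let $s_j$ be the start of the descent of band $j$ that contains $t$. For $i=j,j+1,\dots$, let $s_i'\le s_i$ be the latest start of a descent of band $i+1$. List the descents of band $i$ that start in $[s_i':s_i]$; there are at most four. Stop if $s_i'=1$, and otherwise put $s_{i+1}=s_i'-T_{i+1}$.

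The listed descents follow one another without gaps from slot 1. Each, except the last, is followed by a descent of the same band or of the next lower band. A descent of band $i$ that starts with $Q<10L_i$ and does not fail keeps $Q<11L_i$ and leaves $Q<5L_i=10L_{i-1}$. Since $Q(1)=0$, we have $Q(t)<11L_j$ unless a listed descent fails. Thus $\mathbb P\{Q(t)\ge11L_j\}\le4\sum_{i\ge j}p_i$. The first claim follows from
$$\mathbb E\{Q(t)\}\le11L_J+\sum_{j\ge J}11L_j\,\mathbb P\{Q(t)\ge11L_j\}.$$
The listed descents of band $i$ start within $6T_i$ slots of $t$, so the second claim follows from the reverse Fatou lemma. ∎

**Corollary 1.** *Let $a\ge32$ and $x_j=\varepsilon L_j$. Suppose $p_j\le x_j^2e^{-x_j/a}$ whenever $x_j\ge12a\log a$. Then $\sup_t\mathbb E\{Q(t)\}\le265\,a\log a/\varepsilon$. If $\sum_jL_jp_j<\infty$, the same implication holds for $\bar p_j$ and $\limsup_t$.*

*Proof.* The function $x/a-4\log x$ is increasing for $x\ge4a$ and nonnegative at $12a\log a$. Let $J$ be the first index with $x_J\ge12a\log a$. Then $p_j\le x_j^{-2}$ for $j\ge J$. Since $x_6\le64$, we have $J>6$ and $x_J\le24a\log a$. Lemma 2 gives the bound $264\,a\log a/\varepsilon+176/(\varepsilon x_J)$, which suffices. The argument for $\bar p_j$ is identical. ∎

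The next lemma bounds the probability of crossing a barrier. It is proved in Appendix A.

**Lemma 3.** *Let $0<\varepsilon\le1$, $z\in\mathbb R$ and $w\ge32/\varepsilon$. Let $Y(0),\dots,Y(T)$ be an adapted process with increments in $[-2,2]$. Suppose that, until $Y$ first reaches $[z,\infty)$, its conditional drift is at most $-\varepsilon/4$ whenever $Y\ge z-w$. Then, conditionally on the history at time $0$,*
$$\mathbb P\{\max_uY(u)\ge z\}\le\frac{\varepsilon^2T}{32}e^{-\varepsilon w/16}+2e^{-\varepsilon(z-Y(0))/16}.$$
*The last term can be dropped if $Y(0)\le z-w$.*

The relative height has increments in $[-2,2]$. Inside band $j$ we have $Q>1$, so the increment is $A-S+6/L_j$. If $\varepsilon L_j\ge24$, a good rate therefore gives drift at most $-\varepsilon/4$.

**Case 1: $M=1$.** Put $z=r^*L_j$, $w=\varepsilon L_j/2$ and $a=32/\varepsilon$. By Lemma 1, the rate is good whenever $Y\in[z-w,z)$, and $z-w\ge0$. For $x_j\ge12a\log a$, Lemma 3 applies and gives $p_j\le x_j^2e^{-x_j/a}$. Corollary 1 gives the stated bound.

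**Case 2: $M\ge2$.** Let $y_j=\varepsilon\sqrt{L_jm_j/j}$, and consider a band with $y_j\ge512$. Then $\varepsilon L_j\ge24$ and $d_j\ge2/\varepsilon$. Hence $[r^*-\varepsilon/2,r^*)$ contains a rate $(k^*-d_j)/d_j$ with $k^*\in[d_j+1:2d_j-1]$. Put $z=(k^*+1)h_j\le L_j$ and $w=(m_j-1)h_j$.

Suppose $Y(0)<0$, and let $\sigma$ be the first time that $Y\ge k^*h_j$. Then $Y(\sigma)<z-h_j+2\le z$, so failure requires $\sigma<T_j$. The pointer equals $k^*$ at time $\sigma$. It stays there until $Y$ reaches $z$ or the descent ends, because the cell index remains at least $k^*-m_j+1\ge2$. During this period, the good rate is used whenever $Y\ge z-w$.

By (1), $\varepsilon h_j\ge y_j/4$ and $\varepsilon w\ge jy_j/8$. Applying Lemma 3 from time $\sigma$ gives
$$p_j\le\frac{4^j}{32}e^{-jy_j/128}+2e^{1/8}e^{-y_j/64}\le3e^{-y_j/64},$$
where we used $4^j\le e^{jy_j/256}$.

Let $J$ be the first index with $y_J\ge512$. Since $y_6\le8$, we have $J>6$. Also $y_{j+1}^2/y_j^2\ge12/7$, so $y_{J+i}\ge512+128i$. Lemma 2 yields
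$$\sup_t\mathbb E\{Q(t)\}\le L_J\Big(11+264\sum_{i\ge0}2^ie^{-8-2i}\Big)\le12L_J .$$
Finally, $y_{J-1}<512$ gives $L_{J-1}<2^{18}\varepsilon^{-2}\max\{1,(J-1)/M\}$. Since $J-1\le2^{(J-1)/2}$, this also implies $J-1\le36+4\log_2(1/\varepsilon)$. Combining these bounds proves the theorem. ∎

## IV. Converse Result

In a given slot, an $M$-state policy offers at most $M$ rates at each backlog level. We construct order $1/\varepsilon$ environments that need different rates. A typical one can then be served properly on only a fraction $\mathcal O(M\varepsilon)$ of the levels. The difficulty is that this set of levels may be fragmented and may move arbitrarily with time.

### A. Preliminary Constructions

Let $\xi(t)$ be i.i.d. with density $f(x)=96\,[1/4-|x|]_+^2$. This density is at most 6, has mean 0, and has variance $1/160$.

Fix $0<b\le1/8$ and deterministic sets $\mathcal W(0),\dots,\mathcal W(n-1)$. Suppose each is a union of unit intervals, with at most $wn$ intervals in all. From a fixed starting point, let
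$$Y(t+1)=Y(t)+\xi(t)-b\,\mathbf 1\{Y(t)\in\mathcal W(t)\}. \tag{2}$$
A *visit* is a time $t<n$ at which the path lies in $\mathcal W(t)$. The *free walk* is (2) without its last term.

**Lemma 4** (moving sets). *For every integer $m\ge1$ with $mb^3\le2^{-10}$, the number $N$ of visits of $Y$ satisfies*
$$\mathbb E\{N\}\le\frac{4wn}{bm}+16(m+1)e^{500mb^2}.$$

The proof uses the following change of measure, proved in Appendix B.

**Lemma 5.** *Let $mb^3\le2^{-10}$, and start both walks from the same point at the same time. If the free walk makes at most $m$ visits with probability at least $1/2$, then the walk (2) does so with probability at least $e^{-500mb^2}/16$.*

*Proof of Lemma 4.* Let $W(t)=Y(0)+\sum_{u<t}\xi(u)$. For $1\le\ell\le N$, let $\tau_\ell$ be the time just after the $\ell$-th visit, so that $Y(\tau_\ell)=W(\tau_\ell)-b\ell$. From time $\tau_\ell$ on, $W(t)-b\ell$ is a free walk started at $Y(\tau_\ell)$. Let $N_\ell$ be its number of visits in $[\tau_\ell:n-1]$.

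At each time these free walks are spaced $b$ apart, so a unit interval contains at most $2/b$ of them. Therefore, on every sample path,
$$\sum_{\ell\le N}N_\ell\le2wn/b. \tag{3}$$
Call $\ell\le N$ *light* if $N_\ell\le m$ has conditional probability at least $1/2$ given the history at $\tau_\ell$. Call it *heavy* otherwise.

For a heavy index, the conditional mean of $N_\ell$ is at least $m/2$. By (3), the expected number of heavy indices is at most $4wn/(bm)$.

For a light index, Lemma 5 and the strong Markov property show that $N\le\ell+m$ has conditional probability at least $e^{-500mb^2}/16$. On every path, at most $m+1$ indices satisfy $\ell\le N\le\ell+m$. Hence the expected number of light indices is at most $16(m+1)e^{500mb^2}$. ∎

### B. Environment Construction

Let $0<\varepsilon\le1/144$ and $K=\lfloor1/(24\varepsilon)\rfloor\ge1/(48\varepsilon)$. For $k\in[1:K]$, put
$$\theta_k=\tfrac13+8k\varepsilon,\qquad\mathcal I_k=(\theta_k-8\varepsilon,\theta_k].$$
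In Environment $k$, the capacity is the constant $\theta_k$, and $A(t)=\theta_k-\varepsilon+\xi(t)\in[0,1]$. The slack is $\varepsilon$. The intervals $\mathcal I_k$ are disjoint, and
$$S(t)\le\theta_k-8\varepsilon\,\mathbf 1\{V(t)\notin\mathcal I_k\}. \tag{4}$$
Write $\mathbb E^k$ for expectation in Environment $k$, and let $\kappa=1/(M\varepsilon)$.

### C. Converse Bound

**Theorem 3.** *There is an absolute constant $c>0$ such that every $M$-state policy satisfies*
$$\limsup_{H\to\infty}\bar Q(H)\ge\frac c\varepsilon\big(1+\kappa\log(1+\kappa)\big)$$
*in at least one of the $K$ environments.*

*Proof.* Appendix B gives the standard bound $1/(720\varepsilon)$ in each environment. It therefore suffices to treat $\kappa$ larger than an absolute constant. Below, $o(1)$ refers to $\kappa\to\infty$ and is uniform in $M$; note that $\varepsilon\le1/\kappa$. Set
$$\alpha=10^{-11},\qquad n=\lceil\alpha\kappa\log\kappa/\varepsilon^2\rceil,\qquad B=\varepsilon n,\qquad b=4\varepsilon .$$
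We show that, for every slot $s$,
$$\frac1K\sum_{k=1}^K\mathbb E^k\{Q(s)+Q(s+n)\}\ge\frac B4. \tag{5}$$
Averaging (5) over $s$ gives an environment with $\limsup_H\bar Q(H)\ge B/8$, which proves the theorem. By conditioning on the whole sequence $\{\omega(t)\}$, it is enough to prove (5) for deterministic policies.

**Step 1: The useful levels are sparse.** Let $\mathcal G_k(t)$ be the set of $q\ge0$ such that $\phi_t(q,x)\in\mathcal I_k$ for some state $x$. Each $q$ belongs to at most $M$ of these $K$ sets. Thus at least half of the indices $k$ satisfy
$$\sum_{t=s}^{s+n-1}\big|\mathcal G_k(t)\cap[0,6B]\big|\le\frac{12MBn}K\le\frac{576Bn}\kappa .$$
Fix such a $k$. Let $\mathcal W(t)$ be the union of the intervals $[i,i+1)$ over the integers $0\le i\le5B$ for which
$$i\le2\quad\text{or}\quad\big|\mathcal G_k(t)\cap[i-2,i+2]\big|>1/24 .$$
Almost every point lies in four of the windows $[i-2,i+2]$. So these $n$ sets contain at most $wn$ intervals in all, where $w=3+96\cdot576\,B/\kappa$.

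Condition on $\mathcal F_s$ and suppose $Q(s)\le B$. We show that $Q(s+n)\ge B$ with conditional probability at least $1/2$. This implies $\mathbb E^k\{Q(s)+Q(s+n)\}\ge B/2$, and hence (5).

**Step 2: An auxiliary walk escapes.** Let $Z(s)=Q(s)$ and
$$Z(t+1)=Z(t)+\xi(t)+3\varepsilon-b\,\mathbf 1\{Z(t)\in\mathcal W(t)\}.$$
Subtracting $3\varepsilon(t-s)$ from both the walk and the sets gives the form (2). Apply Lemma 4 with $m=\lfloor\log\kappa/(1000b^2)\rfloor$, for which $mb^3=o(1)$. The number $N$ of visits satisfies
$$\frac{\mathbb E\{N\}}n\le\frac{4w}{bm}+\frac{16(m+1)\sqrt\kappa}n\le10^9\alpha+o(1).$$
Hence $\mathbb P\{N>n/4\}\le0.04+o(1)$. By Kolmogorov's inequality, all partial sums of $\xi(s),\dots,\xi(s+n-1)$ lie in $[-B/2,B/2]$, except with probability at most $n/(40B^2)=o(1)$. Outside these two exceptional events,
$$\max_{t\in[s:s+n]}Z(t)\le5B,\qquad Z(s+n)\ge3B/2. \tag{6}$$

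**Step 3: The queue keeps up with the auxiliary walk.** Let $D(t)=Z(t)-Q(t)$ and $\zeta(t)=\mathbf 1\{Q(t)\in\mathcal G_k(t)\}$. By (4), $Q(t+1)\ge Q(t)+\xi(t)+7\varepsilon-8\varepsilon\zeta(t)$. Therefore
$$D(t+1)-D(t)\le b\big(2\zeta(t)-1-\mathbf 1\{Z(t)\in\mathcal W(t)\}\big). \tag{7}$$
For $t>s$, define
$$\pi(t)=\mathbb E\{\zeta(t)\mid\mathcal F_{t-1}\},\qquad\Gamma(t)=(2\zeta(t)-1)\,\mathbf 1\{\pi(t)\le1/4\}.$$

*Claim:* If $0<D(t)\le1$ and $Z(t)\le5B$, then $D(t+1)-D(t)\le b\,\Gamma(t)$.

By (7), it suffices to show that $Z(t)\notin\mathcal W(t)$ forces $\pi(t)\le1/4$. In that case $i=\lfloor Z(t)\rfloor\ge3$ and $Q(t)\in[i-1,i+1)$. We can write $Q(t)=[y+\xi(t-1)]_+$ with $y$ determined by $\mathcal F_{t-1}$. Since $Q(t)>0$, we have $|y-Q(t)|\le1/4$. The conditional law of $Q(t)$ is therefore supported in $[i-2,i+2]$ and has density at most 6. Thus $\pi(t)\le6/24$, which proves the claim.

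Suppose (6) holds and $D$ exceeds 1 by slot $s+n$. Let $t_1$ be the first such slot, and let $t_0<t_1$ be the last slot with $D\le0$. Then $D(t_0+1)\le b$, and the claim gives
$$\sum_{t_0<t<t_1}\Gamma(t)>1/b-1 .$$
On the other hand, $\mathbb E\{e^{\Gamma(t)}\mid\mathcal F_{t-1}\}\le1$, because $e/4+3/(4e)<1$. By Markov's inequality and a union bound over intervals, this event has probability at most $n^2e^{1-1/b}$. This is $o(1)$, since $n\le\varepsilon^{-4}$.

Hence $Q(s+n)\ge3B/2-1\ge B$ with probability at least $0.96-o(1)$. ∎

The proof does not use the form of the update maps $\chi_t$. It remains valid if a helper who knows the environment and the entire past chooses $X(t)$ in every slot.

**Corollary 2.** *Both lower bounds of Theorem 1 hold.*

*Proof.* Theorem 3 is the bound on $G_{\rm lim}$. By [1, Theorem 2], for $\varepsilon\le1/144$ every policy has an environment with slack $\varepsilon$ and a horizon $H$ such that $\bar Q(H)\ge6\times10^{-7}/\varepsilon^2$. If $M>\varepsilon^{-1/2}$, then $\log(1/\varepsilon)/M\le1$, and this is the required bound on $G_{\rm all}$. Otherwise $\log(1+\kappa)\ge\frac12\log(1/\varepsilon)$, and we combine it with $G_{\rm all}\ge G_{\rm lim}$. ∎

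### D. Time-Invariant Policies

Our policies use the slot index to move the bands. The next result, proved in Appendix B, shows that some dependence on time is unavoidable.

**Theorem 4.** *If $M\le10^{-8}/\varepsilon$, then every time-invariant $M$-state policy has $\bar Q(H)\to\infty$ in at least one of the $K$ environments.*

## V. Long-Run Bound

For $M=1$, Theorem 2 already matches Theorem 3. Let $M\ge2$ and $R=\lfloor M/2\rfloor\ge M/3$. We store the leading digits of a good rate in an index $I\in[0:R-1]$, initially 0. The bands supply the remaining digits.

The slots $1,2,4,8,\dots$ are *probes*. A probe at rate $r$ *succeeds* if it is acknowledged and an independent coin of bias $r$ lands heads. This has probability $g(r)$.

The probes are grouped into stages $n=1,2,\dots$. Stage $n$ consists of $n^n$ rounds, and each round tests the rates $1/n,2/n,\dots,1$ in turn. A test uses $n$ consecutive probes and *passes* if all of them succeed. This schedule is a function of the slot index. One bit records whether the current test has had an unsuccessful probe, so $2R\le M$ states suffice.

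**Algorithm 2** (parameter $M\ge2$).

1. In a probe slot, use the scheduled rate. When a test of rate $r$ passes, set $I=\lceil Rr\rceil-1$.
2. In any other slot, if $Q(t)$ lies in band $j$, let $v=(Q(t)-b_j(t))/L_j$ and set
$$V(t)=\begin{cases}[I-1+4v]_+/R,&v<1/2,\\ 2v-1,&v\ge1/2.\end{cases}$$
3. Otherwise set $V(t)=0$.

Call the index *accurate* if some test has passed and the most recent one had $g(r)\ge g(r^*)-\varepsilon/4$. The next two lemmas are proved in Appendix C.

**Lemma 6.** *The probability that the index is accurate in slot $t$ tends to 1 as $t\to\infty$.*

**Lemma 7.** *Under Algorithm 2, $\sum_jL_jp_j<\infty$.*

**Theorem 5.** *In every environment with slack $\varepsilon$, Algorithm 2 satisfies*
$$\limsup_{t\to\infty}\mathbb E\{Q(t)\}\le\frac{265\,a\log a}\varepsilon,\qquad a=768\max\Big\{1,\frac1{M\varepsilon}\Big\}.$$

*Proof.* Consider a descent of band $j$ other than the first. Every power of two exceeding $T_j$ is a multiple of $T_j$, so only the last slot of the descent can be a probe. In particular, $I$ is constant during the descent.

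Suppose the index is accurate at the start, and let $r\in(I/R,(I+1)/R]$ be the rate that set it. Then $r\ge g(r)\ge3\varepsilon/4$. Put $\delta=\min\{\varepsilon/4,1/R\}$. By Lemma 1, the rates in $[r-\delta,r)$ are good. In the lower half of the band they occupy an interval of length
$$w=R\delta L_j/4\ge16L_j/a .$$
A single slot cannot raise $Y$ from below $L_j/2$ to $L_j$. Hence a failing descent crosses this interval before its last slot. Lemmas 3 and 6 give $\bar p_j\le x_j^2e^{-x_j/a}$ whenever $x_j\ge12a\log a$. The result follows from Lemma 7 and Corollary 1. ∎

Since $a\log a=\mathcal O(1+\kappa\log(1+\kappa))$, this completes the proof of Theorem 1.

## VI. Conclusion

We determined, up to absolute constants, the smallest worst-case backlog attainable with $M$ memory states, both uniformly over the horizon and in the long run. A transmitter that reads only its clock and its backlog is within a factor of order $\log(1/\varepsilon)$ of the best uniform bound. Removing that factor takes order $\log(1/\varepsilon)$ states. Reaching the long-run order $1/\varepsilon$ takes order $1/\varepsilon$ states.

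Two questions remain. Theorem 5 is only a limit statement, and Algorithm 2 converges extremely slowly; we do not know whether its bound can be reached in time polynomial in $1/\varepsilon$. We have also not shown that a single $M$-state policy attains both bounds at once.

## Appendix A: Proof of Lemma 3

Let $\eta=\varepsilon/16$ and $\Phi(x)=e^{\eta[x]_+}-1-\eta[x]_+$. Then $\Phi'(x)=\eta(e^{\eta[x]_+}-1)$, and $0\le\Phi''(x)\le\eta^2e^{\eta[x]_+}$ for $x\ne0$. Put $x=Y(u)-z+w$. Until $Y$ reaches $z$, Taylor's formula bounds the conditional drift of $\Phi(x)$ by
$$-4\eta^2\big(e^{\eta[x]_+}-1\big)+2\eta^2e^{2\eta}e^{\eta[x]_+}\le4\eta^2 .$$
Optional stopping gives
$$\Phi(w)\,\mathbb P\{\max_uY(u)\ge z\}\le\Phi(Y(0)-z+w)+4\eta^2T .$$
Since $\eta w\ge2$, we have $\Phi(w)\ge e^{\eta w}/2$. Also $\Phi(x)\le e^{\eta x}$ for all $x$, and $\Phi(x)=0$ for $x\le0$. Both claims follow. ∎

## Appendix B: Proofs for Section IV

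### A. Proof of Lemma 5

Let $\mathbb P_0$ and $\mathbb P$ be the path laws of the free walk and of (2). Their transition laws differ only at visits, where the increment has density $f$ under $\mathbb P_0$ and $f_b(x)=f(x+b)$ under $\mathbb P$.

Let $\mathcal R=[-1/4,1/4-2b]$. The function $\sqrt f$ is $\sqrt{96}$-Lipschitz, and $\sqrt{f_b}\ge\sqrt{96}\,b$ on $\mathcal R$. Hence, on $\mathcal R$, we have $\sqrt f\le2\sqrt{f_b}$ and $(f-f_b)^2/f_b\le864b^2$. Direct integration gives $\int_{\mathcal R}f=1-256b^3$ and $\int_{\mathcal R}f_b=1-64b^3$. Therefore
$$\int_{\mathcal R}\frac{f^2}{f_b}=\int_{\mathcal R}\Big(2f-f_b+\frac{(f-f_b)^2}{f_b}\Big)\le1+64b^3+432b^2\le e^{500b^2}. \tag{8}$$

Let $\mathcal A$ be the event of at most $m$ visits. Let $\Lambda$ be the product, over all visits, of $\mathbf 1_{\mathcal R}f/f_b$ evaluated at the increment. Then $\mathbb E\{\Lambda\mathbf 1_{\mathcal A}\}$ is the $\mathbb P_0$-probability that $\mathcal A$ occurs and every increment at a visit lies in $\mathcal R$. Hence
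$$\mathbb E\{\Lambda\mathbf 1_{\mathcal A}\}\ge\tfrac12-256mb^3\ge\tfrac14 .$$
By (8), the squared partial products of $\Lambda$, discounted by $e^{-500b^2}$ at each visit, form a $\mathbb P$-supermartingale. Thus $\mathbb E\{\Lambda^2\mathbf 1_{\mathcal A}\}\le e^{500mb^2}$. The Cauchy–Schwarz inequality gives $1/16\le\mathbb P\{\mathcal A\}e^{500mb^2}$. ∎

### B. The Bound $1/(720\varepsilon)$

This is Kingman's moment argument [20]. By (4), $Q(t)\ge\tilde Q(t)$, where $\tilde Q(1)=0$ and $\tilde Q(t+1)=[\tilde Q(t)+\xi(t)-\varepsilon]_+$. The increments are bounded with negative mean, so $\tilde Q(t)$ increases stochastically to a stationary variable $\tilde Q$ with finite moments.

Let $U=[\varepsilon-\xi-\tilde Q]_+\le1/2$, with $\xi$ independent of $\tilde Q$. Stationarity of the first moment gives $\mathbb E\{U\}=\varepsilon$. Stationarity of the second gives
$$2\varepsilon\,\mathbb E\{\tilde Q\}=\mathbb E\{(\xi-\varepsilon)^2\}-\mathbb E\{U^2\}\ge\frac1{160}-\frac\varepsilon2\ge\frac1{360}.$$
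Hence $\liminf_t\mathbb E^k\{Q(t)\}\ge1/(720\varepsilon)$. ∎

### C. Proof of Theorem 4

The hypothesis implies $\varepsilon\le10^{-8}$. Let $\psi_k(q)=\sum_{x=0}^{M-1}\mathbb P\{\phi(q,x,\omega)\in\mathcal I_k\}$, so that $\sum_k\psi_k\le M$. By the pigeonhole principle, some $k$ satisfies $\int_0^{z+3}\psi_k\le M(z+3)/K$ for all $z$ in an unbounded set $\mathcal Z$ of positive integers. We work in Environment $k$.

Let $\mathcal W$ be the union of $[-2,3)$ and the intervals $[i,i+1)$ with integer $i\ge3$ and $\int_{i-2}^{i+3}\psi_k>1/24$. For $z\in\mathcal Z$,
$$|\mathcal W\cap[0,z]|\le3+120M(z+3)/K\le3+(z+3)/2000 .$$
Define
$$\rho(y)=\exp\Big(\varepsilon\int_0^y(1000\cdot\mathbf 1_{\mathcal W}-1)\Big),\qquad\Phi(y)=\int_0^y\rho .$$
Then $\rho(z)\to0$ along $\mathcal Z$, and $\rho$ varies by a factor of at most 2 on any interval of length 2.

Let $Y(t)=Q(t)-S(t)+\theta_k-\varepsilon\ge-\varepsilon$. This is $\mathcal F_t$-measurable, and $Q(t+1)=[Y(t)+\xi(t)]_+$. By (4),
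$$Y(t+1)\ge Y(t)+\Delta,\qquad\Delta=\xi(t)-\varepsilon+8\varepsilon\,\mathbf 1\{V(t+1)\notin\mathcal I_k\}\in[-\tfrac12,\tfrac12].$$
Writing $y=Y(t)$, we claim that
$$\mathbb E\{\Phi(y+\Delta)\mid\mathcal F_t\}-\Phi(y)\ge\varepsilon\rho(y)/2. \tag{9}$$

**Case 1: $[y-1,y+1]\subset\mathcal W$.** On this interval $\Phi''\ge999\varepsilon\rho(y)/2$ almost everywhere. Since $\Phi$ is increasing and $\Delta\ge\xi(t)-\varepsilon$, the left side of (9) is at least $\varepsilon\rho(y)(-1+999/640)$.

**Case 2: $[y-1,y+1]\not\subset\mathcal W$.** Then $y\in[i-1,i+2)$ for some $i\ge3$ with $\int_{i-2}^{i+3}\psi_k\le1/24$. The conditional density of $Q(t+1)$ is at most 6 and is supported in $[i-2,i+3]$. So $V(t+1)\in\mathcal I_k$ has conditional probability at most $1/4$, and $\mathbb E\{\Delta\mid\mathcal F_t\}\ge5\varepsilon$. Since $\Phi''\ge-2\varepsilon\rho(y)$ almost everywhere on $[y-1,y+1]$, the left side of (9) is at least $4\varepsilon\rho(y)$.

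Now consider the bounded process $\Phi(\min\{Y(t),z\})$. By (9), its drift is at least $\varepsilon\rho(Y(t))/2$ when $Y(t)\le z-1$. Otherwise it decreases by at most $\rho(z)$ in one slot. Telescoping gives
$$\limsup_{H\to\infty}\frac1H\sum_{t=1}^H\mathbb E\big\{\rho(Y(t))\mathbf 1\{Y(t)\le z-1\}\big\}\le\frac{2\rho(z)}\varepsilon .$$
Let $z\to\infty$ along $\mathcal Z$. Since $\rho$ is bounded away from zero on compact sets, the time average of $\mathbb P\{Y(t)\le y\}$ tends to 0 for every fixed $y$. As $Q(t)\ge Y(t)-1$, we conclude that $\bar Q(H)\to\infty$. ∎

## Appendix C: Proofs for Section V

### A. Proof of Lemma 6

The tests are independent, and a test of rate $r$ in stage $n$ passes with probability $g(r)^n$. Put $\beta=g(r^*)-\varepsilon/4$ and $\gamma=g(r^*)-\varepsilon/8$, so that $0<\beta<\gamma<1$.

Consider a slot in stage $n+1$, where $n\ge8/\varepsilon$. The $n^n$ most recent complete rounds belong to stages $n$ and $n+1$. By Lemma 1, each of them contains a test that passes with probability at least $\gamma^{n+1}$. In each of them, and in the current round, the probability that some rate with $g(r)<\beta$ passes is at most $(n+1)\beta^n$. Splitting according to the round of the last pass, the index fails to be accurate with probability at most
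$$(n+1)\beta^n\Big(1+\sum_{i\ge0}(1-\gamma^{n+1})^i\Big)+(1-\gamma^{n+1})^{n^n}.$$
The sum equals $\gamma^{-(n+1)}$, so both terms tend to 0. ∎

### B. Proof of Lemma 7

Put $z=(1+r^*)L_j/2$ and $w=\varepsilon L_j/4$. Outside probe slots, the rate is good whenever $Y\in[z-w,z)$, whatever the value of $I$.

A descent of band $j$ contains at most $2j+1$ probes. Delete these slots and their increments from $Y$. The resulting process stays within $4j+2$ of $Y$. For large $j$, Lemma 3 applies to it with top $z-(4j+2)$ and width $w-(8j+4)$, and gives
$$p_j\le4^j\exp\Big(-\frac\varepsilon{16}\big(\varepsilon2^{j-2}-8j-4\big)\Big).$$
Hence $\sum_jL_jp_j<\infty$. ∎
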